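\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nK}[1]{\|#1\|_{K}}

\title{A Short Convergence Proof for Differentially Private\\
Variance-Reduced Stochastic Gradient Push}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the main theorem of
Zhu, Huang, Wang and Xu (IJCAI 2024): on smooth non-convex problems over
time-varying directed graphs, their method PrivSGP-VR converges at the rate
$\mathcal{O}(1/\sqrt{nK})$ with $n$ nodes and $K$ iterations. We measure every
error against one quantity, the mean square of the update directions over the
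whole run. The consensus error and the staleness of the gradient table are then
bounded by the triangle inequality, and the theorem follows by substituting one
scalar inequality into another. The assumptions and the step size are unchanged.
The resulting bound has smaller constants and no term in the norm of the initial
point, and the required number of iterations grows as $J^2$ instead of $J^6$ in
the number $J$ of local samples.
\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes with $J$ samples each cooperate, without a
server, to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)=\frac1J\sum_{j=1}^J f_i(x;j),
\end{equation}
where the sample losses $f_i(\cdot\,;j)$ are smooth and possibly non-convex.
PrivSGP-VR~\cite{source} approaches Problem~\eqref{problem} with push-sum
averaging, a SAGA gradient table at each node, and Gaussian noise for privacy.
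Its main guarantee \cite[Theorem~1]{source} is an $\mathcal{O}(1/\sqrt{nK})$
bound that does not involve the variance of the sampled gradients.

The original proof derives three recursions, for the objective, the table and
the consensus error. Each one expands the second moment of the update direction
into other error terms, so the three feed back into one another. They are
combined with a tuned coefficient to bound the gradient at the average iterate,
and then combined a second time to bound the consensus error.

This coupling disappears if the second moment is kept as an unknown and expanded
only once. Our contributions are the following.
\begin{itemize}
\item \textbf{A proof from two inequalities.}
Let $R^2$ and $U^2$ be the mean squares, over all nodes and iterations, of the
global gradient and of the update direction. The consensus error and the
staleness of the table are both $\mathcal{O}(\gamma U)$, for every step size
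$\gamma$ and with no reference to the objective. For small $\gamma$ this gives
\[
U^2\leqslant 4R^2+\mathcal{O}(1)
\qquad\text{and}\qquad
R^2\leqslant\mathcal{O}\Big(\frac1{\gamma K}\Big)
+\mathcal{O}\Big(\frac\gamma n\Big)U^2 .
\]
The first inequality uses no descent argument, and the second uses no bound on
the table. Together they prove the theorem. The push-sum estimate, which
\cite{source} takes from earlier work, is proved here as well.
\item \textbf{The full theorem under a weaker threshold.}
For any valid mixing constants $C,q$ of the network, both our error bound and
our threshold on $K$ are at most those of \cite{source} (cf.\
Table~\ref{table}). The particular numerical values of $C,q$ listed in
\cite[Lemma~7]{source} are not valid for all networks, as a counterexample
shows, and we provide values that are.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
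\hline
 & \textbf{Original proof \cite{source}} & \textbf{This paper}\\
\hline
Lemmas & 8, one of them quoted & 3, all proved\\
Final step & coupled system, solved twice & one substitution\\
$\sqrt{nK}\times$ error bound
 & $13F^0+6L\|x^0\|^2+18Lb^2+24L\bar\sigma^2$
 & $6F^0+13Lb^2+7L\bar\sigma^2$\\
Growth of the threshold in $J$ & $J^6$ & $J^2$\\
\hline
\end{tabular}
\caption{The two analyses of PrivSGP-VR, in the notation of
Section~\ref{sec:theory}.}
\label{table}
\end{table}

\section{Related Works}
Push-sum is due to Kempe \textit{et al.}~\cite{kempe}. Nedi\'c and
Olshevsky~\cite{no15} analyze it under arbitrary perturbations on time-varying
directed graphs. Our Lemma~\ref{lem:consensus} is a variant of their Lemma~1,
proved by Doeblin's classical contraction argument. Lian
\textit{et al.}~\cite{lian} and Assran \textit{et al.}~\cite{assran} obtain
non-convex rates by applying the descent inequality to the average iterate,
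as we do in Lemma~\ref{lem:descent}.

SAGA was introduced by Defazio \textit{et al.}~\cite{saga}. Reddi
\textit{et al.}~\cite{reddi} treat the non-convex case with a Lyapunov function
containing the mean squared distance from the iterate to the table; we use the
same distance to bound the variance. Xin \textit{et al.}~\cite{xin} replace the
Lyapunov function by a system of linear inequalities, for a gradient-tracking
method with fixed doubly stochastic weights. Bounding the error of stale
gradients by the lengths of past steps is familiar from incremental aggregated
gradient methods~\cite{iag}. F.~Zhu \textit{et al.}~\cite{short} use this idea in
a short analysis of centralized SAGA, together with a high-probability bound on
the delays and a Lyapunov function over a window of past steps. Chaining
inequalities between norms of entire sequences is the small-gain method, which
Nedi\'c \textit{et al.}~\cite{diging} apply to deterministic, strongly convex
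decentralized problems. Our proof combines these last two ideas in a
mean-square norm, where neither a delay bound nor a Lyapunov function is needed.

More recent work on private decentralized learning studies other algorithms,
with adaptive noise~\cite{adp}, compressed messages~\cite{csgp} or bias
correction~\cite{prdo}. The only earlier proof of the present theorem that we
know of is the original one.

\section{Algorithm Description}
We recall the setting and the method of \cite{source}.

\paragraph{Network Model.}
At iteration $k$ the nodes communicate through a deterministic non-negative
matrix $P^k\in\mathbb{R}^{n\times n}$. The graph $\mathcal{G}^k$ has an edge from
$j$ to $i$ exactly when $P^k_{i,j}>0$. As in \cite{source}, every node has a
self-loop, and $\varepsilon>0$ denotes the smallest non-zero mixing weight.

\begin{Ass}[Column Stochasticity]\label{ass:col}
$\mathbf{1}^\top P^k=\mathbf{1}^\top$ for all $k$.
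\end{Ass}

\begin{Ass}[Connectivity]\label{ass:conn}
For some positive integers $B,\Delta$ and every $l\geqslant0$, the union of the
graphs $\mathcal{G}^k$ over the block $lB\leqslant k<(l+1)B$ is strongly
connected, with diameter at most $\Delta$.
\end{Ass}

\paragraph{Push-sum updates.}
Starting from $x_i^0=z_i^0=x^0$ and $w_i^0=1$, node $i$ forms a direction
$u_i^k\in\mathbb{R}^d$ and sets
\begin{equation}\label{push}
x_i^{k+1}=\sum_{j=1}^n P^k_{i,j}\big(x_j^k-\gamma u_j^k\big),\qquad
w_i^{k+1}=\sum_{j=1}^n P^k_{i,j}w_j^k,\qquad
z_i^{k+1}=\frac{x_i^{k+1}}{w_i^{k+1}} .
\end{equation}
For $v=(v_1,\dots,v_n)\in(\mathbb{R}^d)^n$, write $\bar v=\frac1n\sum_i v_i$ and
$|v|^2=\frac1n\sum_i\|v_i\|^2$. The consensus error is $e_i^k=z_i^k-\bar x^k$.

\paragraph{Noisy variance-reduced directions.}
Node $i$ stores the gradient of its $j$-th sample at a point $\phi^k_{i,j}$,
with $\phi^0_{i,j}=x^0$. It draws an index $\xi_i^k$ and a noise vector $N_i^k$,
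and uses
\begin{equation}\label{direction}
u_i^k=\nabla f_i(z_i^k;\xi_i^k)-\nabla f_i(\phi^k_{i,\xi_i^k};\xi_i^k)
+\frac1J\sum_{j=1}^J\nabla f_i(\phi^k_{i,j};j)+N_i^k,
\qquad
\phi^{k+1}_{i,j}=\begin{cases}z_i^k,& j=\xi_i^k,\\
\phi^k_{i,j},& j\neq\xi_i^k.\end{cases}
\end{equation}
PrivSGP-VR consists of $K$ iterations of \eqref{push} and \eqref{direction}.

\section{Theoretical Analysis}\label{sec:theory}
This section states the convergence theorem and its consequence for utility.

\subsection{Convergence Guarantee}
Let $f^*=\inf f>-\infty$, $F^0=f(x^0)-f^*$ and
$\bar\sigma^2=\frac dn\sum_i\sigma_i^2$. The remaining assumptions are also those
used in \cite{source}.

\begin{Ass}[Smoothness]\label{ass:smooth}
Every $\nabla f_i(\cdot\,;j)$ is $L$-Lipschitz, with $L>0$.
\end{Ass}

\begin{Ass}[Unbiased Sampling]\label{ass:sample}
The variables $\xi_i^k\sim\mathrm{Unif}\{1,\dots,J\}$ and
$N_i^k\sim\mathcal{N}(0,\sigma_i^2\mathbb{I}_d)$ are mutually independent.
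\end{Ass}

\begin{Ass}[Bounded Heterogeneity]\label{ass:het}
For some $b>0$, $\|\nabla f_i(x)-\nabla f(x)\|\leqslant b$ for all $i$ and $x$.
\end{Ass}

The network enters the theorem through two constants.

\begin{Def}[Mixing Constants]\label{def:mix}
We call $C\geqslant0$ and $q\in[0,1)$ mixing constants of the sequence $(P^k)$
if, for all $\gamma>0$, all $x^0$ and arbitrary vectors $u_i^k$, the
recursion~\eqref{push} satisfies
\begin{equation}\label{mixing}
|e^k|\leqslant\gamma C\sum_{s=0}^k q^{k-s}|u^s|\qquad\text{for all }k\geqslant0.
\end{equation}
\end{Def}

Put $\rho=C/(1-q)$. In terms of $\rho$, the threshold in
\cite[Theorem~1]{source} is
\begin{equation}\label{Khat}
\begin{aligned}
\hat K(C,q)=L^2\max\Big\{&4J^2(1+J)+48n(1+J)\rho^2,\quad 144n^3\rho^4,\quad
\frac{16(4J+5)^2}{n},\\
&4n(48J+66)\rho^2,\quad \frac{64}{9}nJ^4(1+J)^2\Big\}.
\end{aligned}
\end{equation}
Ours is
\begin{equation}\label{K0}
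K_0(C,q)=L^2\max\Big\{144n^3\rho^4,\quad 9nJ^2(1+2\rho)^2,\quad
\frac{1296}{n}\Big\}.
\end{equation}

\begin{Thm}[Convergence Rate]\label{thm:main}
Under Assumptions~\ref{ass:col}--\ref{ass:het}, mixing constants exist. Let $C,q$
be any mixing constants and let $\gamma=\sqrt{n/K}$. If $K\geqslant K_0(C,q)$,
and in particular if $K\geqslant\hat K(C,q)$, then PrivSGP-VR satisfies
\begin{equation}\label{main}
\frac1K\sum_{k=0}^{K-1}\frac1n\sum_{i=1}^n\E\|\nabla f(z_i^k)\|^2
\leqslant\frac{6F^0+13Lb^2+7L\bar\sigma^2}{\sqrt{nK}} .
\end{equation}
\end{Thm}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

\begin{Rem}
Theorem~1 of \cite{source} asserts that there exist network constants $C,q$ such
that, for $K\geqslant\hat K(C,q)$, the bound \eqref{main} holds with the larger
numerator $13F^0+6L\|x^0\|^2+18Lb^2+24L\bar\sigma^2$. It therefore follows from
Theorem~\ref{thm:main}. The constants play the same role in both papers:
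\eqref{mixing} is the node-averaged form of \cite[Lemma~7]{source}, which is the
form the original proof needs. The additional term $Cq^k\|x^0\|$ in that lemma
makes no difference, since for given directions $e^k$ does not depend on $x^0$.
\end{Rem}

\begin{Rem}
Lemma~\ref{lem:consensus} gives explicit mixing constants. They differ from the
numerical values listed in \cite[Lemma~7]{source}. Some change is unavoidable:
Appendix~\ref{app:example} gives a network on which the convergence bound is
false with the listed values. On any network for which those values do satisfy
\eqref{mixing}, Theorem~\ref{thm:main} applies to them.
\end{Rem}

\subsection{Utility Guarantee}
For privacy budgets $(\epsilon_i,\delta_i)$, Theorem~2 of \cite{source}
prescribes $\sigma_i=3c_2G\sqrt{K\log(1/\delta_i)}/(J\epsilon_i)$, where $G$
bounds the sampled gradients and $c_2$ is a constant. The privacy of this choice
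is a separate claim, which we neither use nor reprove. Its utility follows from
Theorem~\ref{thm:main} by the substitution made in \cite[Corollary~1]{source}.

\begin{Cor}[Utility]
With these $\sigma_i$, put
\[
A=6F^0+13Lb^2,\qquad
S=\frac{9c_2^2G^2d}{n}\sum_{i=1}^n\frac{\log(1/\delta_i)}{\epsilon_i^2},\qquad
K^*=\frac{AJ^2}{7LS}.
\]
Under the conditions of Theorem~\ref{thm:main}, if
$K^*\leqslant K\leqslant2K^*$, then the left side of \eqref{main} is at most
$6\sqrt{LAS}/(\sqrt nJ)$.
\end{Cor}
\begin{proof}
We have $\bar\sigma^2=SK/J^2$. With $t=K/K^*\in[1,2]$, the right side of
\eqref{main} equals $(t^{1/2}+t^{-1/2})\sqrt{7LAS}/(\sqrt nJ)$, and
$t^{1/2}+t^{-1/2}\leqslant3/\sqrt2$.
\end{proof}

\begin{Rem}
Fix all parameters other than $J$. Since $K^*$ is proportional to $J^2$, the
requirement $K^*\geqslant\hat K$ fails for all large $J$. In contrast,
$K^*\geqslant K_0$ reduces for large $J$ to $A\geqslant63nL^3S(1+2\rho)^2$, which
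does not involve $J$.
\end{Rem}

\section{Conclusion}
We have reproved the $\mathcal{O}(1/\sqrt{nK})$ rate of PrivSGP-VR by bounding
every error in terms of the size of the update directions. The network, the
gradient table and the objective can then be treated one at a time. The shorter
argument also gives a smaller error bound and a smaller threshold on the number
of iterations.

\appendix
\section{Proof of Main Result}\label{app:proof}
Summing \eqref{push} over the nodes and using Assumption~\ref{ass:col} gives
\begin{equation}\label{average}
\bar x^{k+1}=\bar x^k-\gamma\bar u^k,\qquad \sum_{i=1}^n w_i^k=n .
\end{equation}
For a family $v=(v^k_{i,j})$ of random vectors, define the norm
\[
\nK{v}=\Big(\frac1{KnJ}\sum_{k=0}^{K-1}\sum_{i=1}^n\sum_{j=1}^J
\E\|v^k_{i,j}\|^2\Big)^{1/2}.
\]
A family that lacks the index $i$ or $j$ is regarded as constant in it. The
delay operator $D$, given by $(Dv)^0=0$ and $(Dv)^{k+1}=v^k$, does not increase
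this norm. Our two unknowns are
\[
R=\nK{\nabla f(z)}\qquad\text{and}\qquad U=\nK{u},
\]
so that $R^2$ is the left side of \eqref{main}. All norms below are finite,
because the gradients grow at most linearly and the weights $w_i^k$ are positive
and deterministic. We write $\E_k$ for expectation given all draws before
iteration $k$. Given those draws, $u_1^k,\dots,u_n^k$ are independent, and
$\E_k u_i^k=\nabla f_i(z_i^k)$ by \eqref{direction}.

\subsection{Supporting Lemmas}
Assumptions~\ref{ass:col}--\ref{ass:het} are in force throughout. The first lemma
concerns the network.

\begin{Lem}[Consensus]\label{lem:consensus}
Let $\tau=nB$ and $\eta=\varepsilon^\tau$. Then $C=4\sqrt n/\eta$ and
$q=(1-n\eta/2)^{1/\tau}$ are mixing constants. Moreover, any mixing constants
give
\begin{equation}\label{consensus}
\nK{e}\leqslant\gamma\rho U .
\end{equation}
\end{Lem}
\begin{proof}
Any $\tau$ consecutive iterations contain $n-1$ complete blocks. The set of nodes
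reached from a given node never shrinks, and it grows during each block until it
contains every node. Hence a product $\Phi$ of $\tau$ consecutive mixing matrices
has all entries at least $\eta$; in particular $n\eta\leqslant1$. Also
$w_i^k\geqslant\eta$, by the self-loops if $k<\tau$ and by $w^k=\Phi w^{k-\tau}$
otherwise.

Let $|v|_1=\frac1n\sum_i\|v_i\|$, so that
$|v|_1\leqslant|v|\leqslant\sqrt n\,|v|_1$. Each $P^k$ preserves $\sum_iv_i$ and
does not increase $|v|_1$. If $\sum_iv_i=0$, then
$\Phi v=(\Phi-\eta\mathbf{1}\mathbf{1}^\top)v$. The matrix in parentheses is
non-negative with column sums $1-n\eta\leqslant q^\tau$, so
$|\Phi v|_1\leqslant q^\tau|v|_1$.

Put $y_i^k=w_i^ke_i^k=x_i^k-w_i^k\bar x^k$ and $v_i^k=u_i^k-w_i^k\bar u^k$. By
\eqref{push} and \eqref{average},
\[
y^0=0,\qquad y^{k+1}=P^k(y^k-\gamma v^k),\qquad
\sum_iv_i^k=0,\qquad |v^k|_1\leqslant2|u^k| .
\]
Unrolling the recursion gives
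\[
|e^k|\leqslant\frac{\sqrt n}{\eta}\,|y^k|_1
\leqslant\frac{2\gamma\sqrt n}{\eta}\sum_{s<k}
q^{\tau\lfloor(k-s)/\tau\rfloor}|u^s| .
\]
This proves \eqref{mixing}, since
$q^{\tau\lfloor t/\tau\rfloor}\leqslant q^{t-\tau}\leqslant2q^t$.

Finally, for any mixing constants, \eqref{mixing} holds on every sample path.
The triangle inequality then yields
$\nK{e}\leqslant\gamma C\sum_{t\geqslant0}q^t\nK{D^tu}\leqslant\gamma\rho U$.
\end{proof}

The second lemma contains the whole analysis of variance reduction.

\begin{Lem}[Size of the Directions]\label{lem:table}
If $3J(1+2\rho)\gamma L\leqslant1$, then
\begin{equation}\label{Ubound}
U^2\leqslant4R^2+4b^2+2\bar\sigma^2 .
\end{equation}
\end{Lem}
\begin{proof}
Let $r^k_{i,j}=z_i^k-\phi^{k+1}_{i,j}$. Given the past, this vector is $0$ with
probability $1/J$ and equals $z_i^k-\phi^k_{i,j}$ otherwise. Thus
$\nK{r}=\sqrt{1-1/J}\,\nK{z-\phi}\leqslant(1-\frac1{2J})\nK{z-\phi}$. Since
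$z_i^{k+1}-z_i^k=e_i^{k+1}-e_i^k-\gamma\bar u^k$ by \eqref{average}, we have
\[
z-\phi=e+D(r-e-\gamma\bar u),
\]
where both sides vanish at $k=0$. Taking norms and using
$\nK{\bar u}\leqslant U$ gives
$\nK{z-\phi}\leqslant\nK{r}+2\nK{e}+\gamma U$. By \eqref{consensus} and the bound
on $\nK{r}$,
\begin{equation}\label{stale}
\nK{z-\phi}\leqslant2J(1+2\rho)\gamma U .
\end{equation}

Given the past, the table average in \eqref{direction} is constant and $N_i^k$
is independent of $\xi_i^k$. The variance of the remaining gradient difference
is at most its second moment. By smoothness,
\[
\E_k\|u_i^k\|^2\leqslant\|\nabla f_i(z_i^k)\|^2+d\sigma_i^2
+\frac{L^2}{J}\sum_{j=1}^J\|z_i^k-\phi^k_{i,j}\|^2 .
\]
Assumption~\ref{ass:het} bounds the first term on the right by
$2\|\nabla f(z_i^k)\|^2+2b^2$. Taking expectations and averaging over $i$ and $k$,
we get
\[
U^2\leqslant2R^2+2b^2+\bar\sigma^2+L^2\nK{z-\phi}^2 .
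\]
By \eqref{stale} and the hypothesis, the last term is at most
$\frac49U^2\leqslant\frac12U^2$, which proves \eqref{Ubound}.
\end{proof}

The third lemma is the usual descent estimate, with the second moment of the
directions left unexpanded.

\begin{Lem}[Descent]\label{lem:descent}
If $\gamma L\leqslant1$, then
\begin{equation}\label{Rbound}
R^2\leqslant\frac{4F^0}{\gamma K}
+\Big(\frac{2\gamma L}{n}+4\gamma^2L^2\rho^2\Big)U^2 .
\end{equation}
\end{Lem}
\begin{proof}
Let $h^k=\E_k\bar u^k=\frac1n\sum_i\nabla f_i(z_i^k)$. Smoothness gives
$\|h^k-\nabla f(\bar x^k)\|\leqslant L|e^k|$, and independence across nodes gives
$\E_k\|\bar u^k\|^2\leqslant\|h^k\|^2+\frac1n\E_k|u^k|^2$. By \eqref{average},
the $L$-smoothness of $f$ and $\gamma L\leqslant1$,
\begin{align*}
\E_kf(\bar x^{k+1})-f(\bar x^k)
&\leqslant-\gamma\langle\nabla f(\bar x^k),h^k\rangle+\frac\gamma2\|h^k\|^2
+\frac{\gamma^2L}{2n}\E_k|u^k|^2\\
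&=-\frac\gamma2\|\nabla f(\bar x^k)\|^2
+\frac\gamma2\|h^k-\nabla f(\bar x^k)\|^2+\frac{\gamma^2L}{2n}\E_k|u^k|^2 .
\end{align*}
Take expectations, sum over $k<K$, use $f\geqslant f^*$ and divide by
$\gamma K/2$ to obtain
\[
\nK{\nabla f(\bar x)}^2\leqslant\frac{2F^0}{\gamma K}+L^2\nK{e}^2
+\frac{\gamma L}{n}U^2 .
\]
Now \eqref{Rbound} follows from
$R^2\leqslant2\nK{\nabla f(\bar x)}^2+2L^2\nK{e}^2$ and \eqref{consensus}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Mixing constants exist by Lemma~\ref{lem:consensus}. Fix any such constants and
put $a=\gamma L=L\sqrt{n/K}$. The condition $K\geqslant K_0(C,q)$ says exactly that
\begin{equation}\label{conditions}
\text{(i) }\ 12n\rho^2a\leqslant1,\qquad
\text{(ii) }\ 3Ja+6J\rho a\leqslant1,\qquad
\text{(iii) }\ 36a\leqslant n .
\end{equation}

\paragraph{Step 1: Upper bounding $R^2$.}
By (ii), Lemmas~\ref{lem:table} and~\ref{lem:descent} both apply. By (i), the
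coefficient of $U^2$ in \eqref{Rbound} is at most $7a/(3n)$. Substituting
\eqref{Ubound} gives
\[
R^2\leqslant\frac{4F^0}{\gamma K}
+\frac{7a}{3n}\big(4R^2+4b^2+2\bar\sigma^2\big).
\]
By (iii), the coefficient of $R^2$ on the right is at most $7/27$. Therefore
\[
R^2\leqslant\frac{27}{20}\Big(\frac{4F^0}{\gamma K}
+\frac{7a}{3n}\big(4b^2+2\bar\sigma^2\big)\Big)
\leqslant\frac{6F^0}{\gamma K}+\frac{\gamma L}{n}\big(13b^2+7\bar\sigma^2\big).
\]
This is \eqref{main}, because $1/(\gamma K)=\gamma/n=1/\sqrt{nK}$.

\paragraph{Step 2: Checking the original threshold.}
It remains to see that $K\geqslant\hat K(C,q)$ implies \eqref{conditions}. The
second entry of \eqref{Khat} gives (i), and the third gives (iii). The fourth
and fifth give $\rho a\leqslant\frac1{21}$ and $J^2a\leqslant\frac3{8(1+J)}$. If
$J=1$, the left side of (ii) is thus at most $\frac9{16}+\frac6{21}<1$. If
$J\geqslant2$, then $3Ja\leqslant\frac3{16}$ and
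$(J\rho a)^2=(J^2a)(\rho^2a)\leqslant\frac18\cdot\frac1{12}$, so it is at most
$\frac3{16}+\frac6{\sqrt{96}}<1$. This completes the proof. \qed

\section{On the Numerical Values of the Mixing Constants}\label{app:example}
This appendix is not used in the proof of Theorem~\ref{thm:main}. Lemma~7 of
\cite{source} lists the values
\begin{equation}\label{listed}
q=\lambda^{1/(\Delta B+1)},\qquad
C<2\sqrt d\,\varepsilon^{-\Delta B}\lambda^{-(\Delta B+2)/(\Delta B+1)},
\qquad\text{where }\lambda=1-n\varepsilon^{\Delta B}.
\end{equation}
When the union graph changes from block to block, however, information may need
many more than $\Delta$ blocks to cross the network. We show that the convergence
bound of \cite{source} can then fail with the values \eqref{listed}. The network
is a star with a moving center, a device used for random walks by Avin
\textit{et al.}~\cite{star}.

Let $n\geqslant4$, and let node $1+(k\bmod n)$ be the center at iteration $k$.
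The center gives weight $1/n$ to every node, including itself. Every other node
keeps weight $1/2$ and gives $1/2$ to the center. Then $B=1$, $\Delta=2$ and
$\varepsilon=1/n$. By induction on $k$,
\[
w_i^k=\Big(\frac12+\frac1n\Big)^k\leqslant\Big(\frac34\Big)^k
\qquad\text{whenever }k<i\leqslant n .
\]

Take $d=J=1$, $f_i(x;1)=x^2/2$, $x^0=0$ and $\sigma_i=1$. All assumptions hold
with $L=b=1$ and $F^0=0$. The values \eqref{listed} give $\rho=\mathcal{O}(n^3)$
and $\hat K=\mathcal{O}(n^{15})$, so $K=n^{16}$ exceeds $\hat K$ for large $n$.
The bound of \cite{source} would then read $R^2\leqslant42/\sqrt{nK}$. But
$x_n^{n-1}$ is the sum of $-\gamma N_n^{n-2}/2$ and a term independent of
$N_n^{n-2}$. Hence
\[
R^2\geqslant\frac{\E\big[(z_n^{n-1})^2\big]}{nK}
\geqslant\frac{\gamma^2}{4nK\,(w_n^{n-1})^2}
\geqslant\frac{(4/3)^{2n-2}}{4n^{32}},
\]
which tends to infinity with $n$. So the values \eqref{listed} must be replaced in
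general, while the statement of \cite[Theorem~1]{source} that suitable constants
exist is true by Theorem~\ref{thm:main}.

\end{document}
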